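\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\lspan}{span}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of the Representer Theorem\\ for Non-negative Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive semi-definite quadratic forms in a feature map give models that are
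non-negative everywhere and linear in their parameter. They can be trained thanks
to the representer theorem of Marteau-Ferey, Bach and Rudi: the regularized problem
has a solution, and this solution is described by a positive semi-definite matrix
indexed by the data. The known proof establishes several operator-theoretic
properties of the regularizer and then reduces the problem to finite dimension. We
show that these preliminaries can be dropped. For the elastic-net regularizer, the
theorem follows from one identity between matrix entries, which also shows that
every solution of a feasible problem has the announced form. For general spectral
regularizers, possibly non-convex and discontinuous, we read a solution off a
minimizing sequence and certify it with one test vector per eigenvalue. The same
argument gives an existence criterion for rank penalties and rank constraints.
\end{abstract}

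\section{Introduction}

Kernel methods work in large function spaces at a finite cost because of the
representer theorem, which places the optimal parameter in the span of the observed
features \cite{kw,shs}. For linear models its proof takes a few lines: the component
of the parameter orthogonal to this span is invisible to the loss and, by
Pythagoras' theorem, only adds to the penalty.

Linear models are not suited to functions that must be non-negative everywhere, such
as densities or variances. For these, Marteau-Ferey, Bach and Rudi \cite{mbr} take a
positive operator as the parameter and prove a representer theorem for it. Their
result has been adapted to matrix-valued functions \cite{muzellec}, conformal
prediction \cite{allain} and system identification \cite{sw24,sw26}. Its proof,
however, is much longer than the classical one. It goes through three lemmas, a
proposition and an imported inequality on singular values.

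This note contributes the following.
\begin{itemize}[leftmargin=.5cm]
\item[-] We derive the representer theorem \cite[Thm.~1]{mbr} from an identity
between matrix entries, with no eigenvalues and no inequalities between operators or
their norms. The identity describes all the solutions, including for non-convex
losses.
\item[-] We prove its general form for spectral regularizers \cite[Thm.~7]{mbr} with
no auxiliary lemma. The limit is taken first and diagonalized afterwards, so that the
regularizer is handled through inequalities between real numbers.
\item[-] We use the same proof to decide when a solution exists for regularizers that
do not grow at infinity.
\end{itemize}

\section{Background}

Let $\hh$ be a real separable Hilbert space, $\phi:\X\to\hh$ a feature map and
$k(x,x')=\phi(x)^\top\phi(x')$ its kernel. We write $A\succeq0$ when $A$ is a
bounded, self-adjoint, positive semi-definite operator. Each $A\succeq 0$ on $\hh$
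defines the non-negative function $f_A(x)=\phi(x)^\top A\phi(x)$. Given points
$x_1,\dots,x_n\in\X$, a loss $L:\R^n\to\R\cup\{+\infty\}$ and a regularizer $\Omega$,
the problem of interest is
\begin{equation}\label{eq:problem}
\inf_{A\succeq0}J(A),\qquad J(A)=L(f_A(x_1),\dots,f_A(x_n))+\Omega(A).
\end{equation}
We call it \emph{feasible} when $J$ is not identically $+\infty$. The aim is to find a
solution of the form
\begin{equation}\label{eq:form}
A_*=\sum_{i,j=1}^n\bB_{ij}\,\phi(x_i)\phi(x_j)^\top,
\qquad \bB\in\R^{n\times n},\quad \bB\succeq0,
\end{equation}
for which $f_{A_*}(x)=\sum_{i,j=1}^n\bB_{ij}\,k(x,x_i)k(x,x_j)$. Throughout,
$\hh_n=\lspan\{\phi(x_1),\dots,\phi(x_n)\}$ and $r=\dim\hh_n$. The features need not
be linearly independent.

\subsection{Existing proofs and related results}\label{sec:existing}

The proof in \cite[App.~B.3]{mbr} has four stages.

\paragraph{S1. Compression.} If $\Pi$ is the orthogonal projection onto $\hh_n$, then
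$\Omega(\Pi A\Pi)\leq\Omega(A)$. This is deduced from a square root of $A$ and a quoted
inequality on singular values (Lemma~2(ii) there). A second argument, specific to the
elastic net, uses the duality between the nuclear and operator norms together with two
operator inequalities (Lemma~6).

\paragraph{S2. Transfer.} The regularizer is invariant under isometries (Lemma~2(i)),
so the compressed problem can be moved from $\hh$ to $\hh_n$.

\paragraph{S3. Semi-continuity.} In finite dimension $\Omega$ is lower
semi-continuous. This uses the continuity of matrix functions and an increasing
sequence of Lipschitz approximations of the scalar penalty (Lemma~2(iii)). Compactness
then gives a minimizer (Prop.~7).

\paragraph{S4. Parametrization.} A factorization of the kernel matrix and a rank
computation give a formula for $\Pi$, from which Eq.~\eqref{eq:form} follows (Lemmas~3
and~4).

\paragraph{Other work.} The closest earlier result is that of Abernethy et al.\
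\cite{abernethy}, for spectral penalties without a positivity constraint; it assumes
that a solution exists. Jain et al.\ \cite{jain} obtain related representations for
positive matrices in metric learning. Among later papers, Allain et al.\ \cite{allain}
follow the proof of \cite{mbr} to treat several operators. Shali and van Waarde also
proceed by compression, first for the operator norm and without proving existence
\cite{sw24}, then with a compactness argument \cite{sw26}. We have not found a simpler
proof of the full theorem than S1--S4 in the literature.

\section{Proposed Proof of the Representer Theorem}

We start with a change of basis, which takes the place of S4 (a similar expansion
appears in \cite[Lemma~2]{sw24}). Let $e_1,\dots,e_r$ be any orthonormal basis of
$\hh_n$, and write $e_a=\sum_i\bT_{ia}\phi(x_i)$ with $\bT\in\R^{n\times r}$. For an
$r\times r$ matrix $\bM\succeq0$, set
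\begin{equation}\label{eq:basis}
A_\bM:=\sum_{a,b=1}^r\bM_{ab}\,e_ae_b^\top
=\sum_{i,j=1}^n(\bT\bM\bT^\top)_{ij}\,\phi(x_i)\phi(x_j)^\top .
\end{equation}
Then $A_\bM\succeq0$, and $A_\bM$ has the form \eqref{eq:form} with
$\bB=\bT\bM\bT^\top\succeq0$.

\subsection{Elastic-net regularizer}

The main statement of \cite{mbr} concerns the following combination of the nuclear and
Frobenius norms:
\begin{equation}\label{eq:elastic}
\Omega(A)=\la_1\|A\|_\star+\la_2\|A\|_F^2,
\qquad\la_1,\la_2\geq0,\quad\la_1+\la_2>0.
\end{equation}

\begin{theorem}[Representer theorem]\label{thm:main}
Suppose that $L$ is lower semi-continuous and bounded below, and that $\Omega$ is given
by Eq.~\eqref{eq:elastic}. Then the infimum in Eq.~\eqref{eq:problem} is attained at an
operator of the form \eqref{eq:form}. If the problem is feasible, then moreover
\begin{enumerate}[label=(\alph*),nosep]
\item every solution has the form \eqref{eq:form};
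\item there is exactly one solution when $L$ is convex and $\la_2>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. On positive operators, Eq.~\eqref{eq:elastic}
is a sum of non-negative costs, one for each matrix entry. In a basis that begins with
$e_1,\dots,e_r$, the loss sees only the top-left $r\times r$ corner, so it is optimal to
set every other entry to zero.

Existence and (b) make up \cite[Thm.~1]{mbr}, while (a) is not stated there. Feasibility
is implicit in the uniqueness claim of \cite{mbr}, since every $A\succeq 0$ is a
minimizer when $J\equiv+\infty$.

\subsection{Spectral regularizers}

The appendix of \cite{mbr} proves existence for a wider class of regularizers. For a
compact $A\succeq0$, let $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$ be its positive
eigenvalues, counted with multiplicity and followed by zeros if there are finitely many.

\begin{assumption}[Spectral regularizer]\label{ass:q}
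For $A\succeq0$, we have $\Omega(A)=\sum_{j\geq1}q(\sigma_j(A))$ if $A$ is compact and
$\Omega(A)=+\infty$ otherwise. The function $q:\R_+\to\R_+$ is non-decreasing and lower
semi-continuous, with $q(0)=0$ and $q(\sigma)\to\infty$ as $\sigma\to\infty$.
\end{assumption}

\begin{theorem}[Representer theorem for spectral regularizers]\label{thm:spectral}
Suppose that $L$ is lower semi-continuous and bounded below, and that
Assumption~\ref{ass:q} holds. Then the infimum in Eq.~\eqref{eq:problem} is attained at
an operator of the form \eqref{eq:form}.
\end{theorem}

Together with Thm.~\ref{thm:main}(b), this is all of \cite[Thm.~7]{mbr}. The proof, in
Appendix~\ref{app:spectral}, does not set up a finite-dimensional problem. It takes a
minimizing sequence $(A_m)$ of Eq.~\eqref{eq:problem} and defines $A_*$ from a limit of
the quadratic forms of the $A_m$ on $\hh_n$. For each $j$, evaluating the forms of $A_*$
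and $A_m$ at a single vector gives
\[
\sigma_j(A_*)\leq\sigma_j(A_m)+o(1),
\]
and this one inequality does the work of S1, S2 and the semi-continuity in S3.

\section{Extension: Rank Penalties and Rank Constraints}

The proof of Thm.~\ref{thm:spectral} treats the eigenvalues one at a time, and uses the
growth of $q$ only to bound the minimizing sequence on $\hh_n$. It therefore applies to
the lower semi-continuous members of the class of \cite{abernethy}, namely
\begin{equation}\label{eq:general}
\Omega(A)=\sum_{j\geq1}q_j(\sigma_j(A))\ \text{ for compact }A\succeq0,
\qquad\Omega(A)=+\infty\ \text{ otherwise},
\end{equation}
where each $q_j:\R_+\to[0,+\infty]$ is non-decreasing and lower semi-continuous, with
$q_j(0)=0$. This class contains the rank and the constraint
$\operatorname{rank}A\leq p$, both of which are excluded by Assumption~\ref{ass:q}.

\begin{proposition}[Existence without a growth condition]\label{prop:rank}
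Suppose that $L$ is lower semi-continuous and bounded below, that $\Omega$ is given by
Eq.~\eqref{eq:general}, and that Eq.~\eqref{eq:problem} is feasible. A solution exists
if and only if the values $f_{A_m}(x_1),\dots,f_{A_m}(x_n)$ stay bounded along some
minimizing sequence $(A_m)$. In that case there is a solution of the form
\eqref{eq:form}.
\end{proposition}

The proof is in Appendix~\ref{app:rank}. The condition holds whenever $L(z)\to\infty$ as
$\|z\|\to\infty$ in $\R_+^n$, for instance for the square loss.

\appendix

\section{Notation and standard facts}

We write $g^\top h$ for the inner product of $\hh$, and $gh^\top$ for the operator
$v\mapsto(h^\top v)g$. Empty sums vanish, and $0\cdot\infty=0$. For $A\succeq0$, the
Cauchy--Schwarz inequality reads $(g^\top Ah)^2\leq(g^\top Ag)(h^\top Ah)$.

From operator theory we need only the facts that give the two regularizers their meaning
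\cite[Ch.~VI]{rs}. First, if $A\succeq 0$ has entries $A_{ab}=e_a^\top Ae_b$ in an
orthonormal basis $(e_a)$ of $\hh$, then, with values in $[0,+\infty]$,
\begin{equation}\label{eq:norms}
\|A\|_\star=\tr A=\sum_aA_{aa},\qquad\|A\|_F^2=\sum_{a,b}A_{ab}^2 .
\end{equation}
Second, a compact $A\succeq0$ can be written $A=\sum_l\sigma_l(A)\,u_lu_l^\top$, where
the $u_l$ with $\sigma_l(A)>0$ are orthonormal. We set $u_l=0$ when $\sigma_l(A)=0$.

\section{Proofs and further remarks}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

Complete $e_1,\dots,e_r$ to an orthonormal basis of $\hh$. Let $A\succeq0$, and let
$\bM=(A_{ab})_{a,b\leq r}\succeq0$ be its corner. The coordinates of $\phi(x_i)$ beyond
the $r$-th vanish, so $f_A(x_i)=f_{A_\bM}(x_i)$. By Eq.~\eqref{eq:norms},
\begin{equation}\label{eq:identity}
J(A)=J(A_\bM)+\la_1\sum_{a>r}A_{aa}+\la_2\sum_{\max(a,b)>r}A_{ab}^2 ,
\end{equation}
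and both sums have non-negative terms.

\paragraph{1. Existence.} The function $\bM\mapsto J(A_\bM)$ is $L$ composed with a
linear map, plus the polynomial $\la_1\tr\bM+\la_2\|\bM\|_F^2$. It is thus lower
semi-continuous on the closed cone of $r\times r$ matrices $\bM\succeq0$. It tends to
$+\infty$ at infinity in this cone, because $L$ is bounded below and
$|\bM_{ab}|\leq\sqrt{\bM_{aa}\bM_{bb}}\leq\tr\bM$. So it has a minimizer $\bM_*$. The
operator $A_{\bM_*}$ minimizes $J$ by Eq.~\eqref{eq:identity}, and has the form
\eqref{eq:form} by Eq.~\eqref{eq:basis}.

\paragraph{2. All solutions.} Let $A$ solve a feasible problem. Then the last two terms
of Eq.~\eqref{eq:identity} vanish. This forces $A=A_\bM$, directly if $\la_2>0$, and
through $A_{ab}^2\leq A_{aa}A_{bb}$ if $\la_1>0$. Hence (a) holds. If $L$ is convex and
$\la_2>0$, then $\bM\mapsto J(A_\bM)$ is strictly convex on the convex set where it is
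finite. So $\bM$ is unique, and (b) holds. \qed

\subsection{Proof of Thm.~\ref{thm:spectral}}\label{app:spectral}

If $J\equiv+\infty$, take $A_*=0$. Otherwise, choose $A_m\succeq0$ with $J(A_m)$ finite
and converging to $\inf J$. Each $A_m$ is compact, and
$q(\sigma_1(A_m))\leq J(A_m)-\inf L$. As $q$ tends to infinity, the operator norms
$\sigma_1(A_m)$ are bounded.

\paragraph{1. The candidate.} Since $\hh_n$ has finite dimension, we may pass to a
subsequence along which the quadratic forms $h\mapsto h^\top A_mh$ on $\hh_n$ converge.
The limit is a non-negative quadratic form. Diagonalize it in an orthonormal basis
$e_1,\dots,e_r$ of $\hh_n$, with coefficients $s_1\geq\dots\geq s_r\geq0$, and put
$A_*=\sum_{j=1}^rs_je_je_j^\top$. This operator has the form \eqref{eq:form} by
Eq.~\eqref{eq:basis}. By construction there are $\varepsilon_m\to0$ such that
\begin{equation}\label{eq:close}
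|h^\top A_mh-h^\top A_*h|\leq\varepsilon_m\|h\|^2\qquad\text{for all }h\in\hh_n .
\end{equation}

\paragraph{2. Its optimality.} Fix $j\leq r$ and $m$, and write
$A_m=\sum_l\sigma_l(A_m)u_lu_l^\top$. A homogeneous system of $j-1$ linear equations in
$j$ unknowns has a non-zero solution, so some unit vector $h\in\lspan\{e_1,\dots,e_j\}$
is orthogonal to $u_1,\dots,u_{j-1}$. For this vector $h^\top A_*h\geq s_j$, so
Eq.~\eqref{eq:close} and Bessel's inequality give
\begin{equation}\label{eq:test}
s_j-\varepsilon_m\;\leq\;h^\top A_mh
\;=\;\sum_{l\geq j}\sigma_l(A_m)(u_l^\top h)^2\;\leq\;\sigma_j(A_m).
\end{equation}
As $q$ is lower semi-continuous and non-decreasing, it follows that
\[
q(s_j)\leq\liminf_m q\big(\max(0,s_j-\varepsilon_m)\big)\leq\liminf_m q(\sigma_j(A_m)).
\]
Summing over $j\leq r$, and using $q(0)=0$ and $q\geq0$, we get
$\Omega(A_*)\leq\liminf_m\Omega(A_m)$. Finally, $f_{A_m}(x_i)\to f_{A_*}(x_i)$ by
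Eq.~\eqref{eq:close}, and $L$ is lower semi-continuous. Hence
$J(A_*)\leq\liminf_mJ(A_m)=\inf J$. \qed

\begin{remark}[Why eigenvalues are compared here]
Thm.~\ref{thm:spectral} itself implies Cauchy's inequality
$\sigma_j(\Pi A\Pi)\leq\sigma_j(A)$, for compact $A\succeq0$ and any orthogonal
projection $\Pi$ of finite rank. To see this, let $(e_a)$ be an orthonormal basis of the
range of $\Pi$, and take the vectors $e_a+e_b$ as features. Let $L$ be $0$ at
$(f_A(x_i))_i$ and $+\infty$ elsewhere. By polarization, $\Pi A\Pi$ is the only operator
of the form \eqref{eq:form} with finite loss, so the theorem gives
$\Omega(\Pi A\Pi)\leq\Omega(A)$. With
$q(\sigma)=\mathbf 1_{\sigma>t}+\max(0,\sigma-\sigma_1(A))$ and $t>0$, this shows that
$\Pi A\Pi$ has no more eigenvalues above $t$ than $A$. Any proof of
Thm.~\ref{thm:spectral} must therefore establish or quote a comparison of eigenvalues.
Here it is the single line \eqref{eq:test}.
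\end{remark}

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

If a solution exists, take the constant sequence. Conversely, let $(A_m)$ be a minimizing
sequence with bounded values at the $x_i$, and discard the finitely many terms with
$J(A_m)=+\infty$. Since
$(\phi(x_i)^\top A_m\phi(x_j))^2\leq f_{A_m}(x_i)f_{A_m}(x_j)$ and the $\phi(x_i)$ span
$\hh_n$, the quadratic forms of the $A_m$ on $\hh_n$ form a bounded sequence. Steps 1
and 2 of Appendix~\ref{app:spectral} now apply unchanged, with $q_j$ in place of $q$ for
the $j$-th eigenvalue. \qed

\section{Relationship to \cite{mbr} and to classical arguments}

The table shows what becomes of the stages listed in Sec.~\ref{sec:existing}.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Ingredient of \cite{mbr} & In Thm.~\ref{thm:main} & In Thm.~\ref{thm:spectral}\\
\midrule
S1: quoted singular value inequality, or norm duality
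 & identity \eqref{eq:identity} & test vector \eqref{eq:test}\\
S2: transfer of the problem along an isometry & not needed & not needed\\
S3: continuity of matrix functions & not needed & not needed\\
S3: Lipschitz approximation of $q$ & not needed & not needed\\
S3: compactness in finite dimension & kept & kept\\
S4: factorization of the kernel matrix, formula for $\Pi$
 & substitution \eqref{eq:basis} & substitution \eqref{eq:basis}\\
\bottomrule
\end{tabular}
\end{center}

Apart from Thm.~\ref{thm:main}(a), the statements of both theorems are due to \cite{mbr},
and the tools used here are classical. Like the earlier proofs, ours rest on the fact
that the loss sees only $\hh_n$; the operator $A_\bM$ in Eq.~\eqref{eq:identity} is the
compression $\Pi A\Pi$ of \cite{mbr}, written in coordinates. That identity is the
counterpart of the Pythagorean argument of \cite{shs}. The vector in Eq.~\eqref{eq:test}
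is chosen as in the usual proof of the Courant--Fischer theorem \cite[Sec.~4.2]{hj}.
Passing to the limit in a minimizing sequence is the direct method of the calculus of
variations, and Fatou-type inequalities for singular values are well known \cite{fk}.

The simplification comes from two choices. For the elastic net, positivity is used at the
outset, which turns the regularizer into an entrywise sum. For spectral regularizers, the
limit is compared directly with the uncompressed operators $A_m$, so that monotonicity,
invariance and semi-continuity of $\Omega$ no longer need separate proofs.

\end{document}
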